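# Coresets for Clustering in Graphs of Bounded Treewidth via Random Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and elementary proof of the theorem of Baker, Braverman, Huang, Jiang, Krauthgamer and Wu [ICML 2020] that $k$-Median in an edge-weighted graph $G$ has a coreset of size independent of the data set, computable in near-linear time. The algorithm repeatedly pairs up nearby points and moves weight inside each pair in a random direction. It needs no approximate clustering and no importance sampling. The analysis uses Hoeffding's inequality, the Sauer–Shelah lemma, and the absence of large clique minors. The resulting size is $\tilde O(k\cdot \mathrm{tw}(G)/\epsilon^2)$, which is smaller than the original bound and matches later improvements.

## 1 Introduction

We revisit coresets for clustering in the shortest-path metric of a graph of bounded treewidth. Our aim is a proof that can be checked in full without any background on coresets.

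**Coresets for $k$-Clustering.** Let $(V,d)$ be a metric space and $X\subseteq V$ a data set. A *center set* is a nonempty $C\subseteq V$ with $|C|\le k$, and its $k$-Median cost is
$$\mathrm{cost}(X,C):=\sum_{x\in X}d(x,C),\qquad d(x,C):=\min_{c\in C}d(x,c).$$
For weights $w:V\to\mathbb R_{\ge0}$, write $\mathrm{cost}(w,C):=\sum_x w(x)\,d(x,C)$. Following Har-Peled and Mazumdar (2004), $w$ is an *$\epsilon$-coreset* if $\mathrm{cost}(w,C)\in(1\pm\epsilon)\,\mathrm{cost}(X,C)$ for all center sets $C$. Its *size* is the number of points of positive weight.

**Clustering in Graph Metrics.** Baker et al. (2020) showed that in a graph $G=(V,E)$, an $\epsilon$-coreset of size
$$\tilde O\Big(\frac{k^2}{\epsilon^2}\big(k\cdot\mathrm{tw}(G)+\log(1/\delta)\big)\Big)$$
can be found in time $\tilde O(|E|)$ with probability $1-\delta$. Their proof bounds the shattering dimension of multiplicatively weighted balls, using a recursive separator decomposition and hyperplane arrangements. It then invokes the sampling framework of Feldman and Langberg (2011), the sensitivity bound of Varadarajan and Xiao (2012), and the near-linear time $k$-Median approximation of Thorup (2005).

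### 1.1 Our Results

We prove their theorem, with a smaller size bound, using none of these ingredients.

**Theorem 1.1** (Fast Coresets by Pairing; see Theorem 3.1). *Every data set in an edge-weighted graph $G=(V,E)$ has an $\epsilon$-coreset for $k$-Median of size $\tilde O(k\cdot\mathrm{tw}(G)/\epsilon^2)+O(\log(1/\delta)/\epsilon^2)$. It can be found in time $O(|E|\log^2|V|)$ with probability at least $1-\delta$.*

The time bound holds for every outcome of the random choices, and it does not depend on $k$, $\epsilon$, $\delta$ or $\mathrm{tw}(G)$. As in the original construction, the treewidth (or an upper bound on it) serves only to set the target size. Up to logarithmic factors this size is already known (Cohen-Addad et al., 2021). Our contribution is the construction and its proof.

### 1.2 Technical Contributions

Suppose that $n$ weighted points remain, and take two of them with $w(x)\le w(y)$. Toss a coin, and move $w(x)$ units of weight either from $x$ to $y$ or from $y$ to $x$. The weights stay nonnegative, and $x$ disappears half of the time. The cost of any center set changes by a mean-zero amount of magnitude at most $w(x)\,d(x,y)$.

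Our main observation is that nearest neighbors alone supply $\Omega(n)$ disjoint pairs for which this magnitude is $O(\mathrm{OPT}/n)$. An optimal clustering certifies this, but the algorithm never has to find or approximate one. Tossing a coin for each pair removes a constant fraction of the points, and changes the cost of a fixed center set by about $\mathrm{OPT}/\sqrt n$.

To handle all center sets, we draw $\mathrm{poly}(n)$ ordinary balls around the points and record which of them a center set meets. The weights affect only the radii, so no weighted shattering dimension arises. There are $n^{O(k\cdot\mathrm{tw}(G))}$ possible records, and a union bound applies. The error bounds grow geometrically from round to round, so the last one dominates their sum.

### 1.3 Related Work

Cohen-Addad et al. (2021) obtained size $\tilde O(k\cdot\mathrm{tw}(G)/\epsilon^2)$ by group sampling and separator-based centroid sets. Braverman et al. (2022) showed, through a ring decomposition, that the VC-dimension of unweighted balls suffices. Cohen-Addad et al. (2025) made that approach nearly tight using layered groups and chaining.

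The closest constructions are those of Hu et al. (2026) and Prabhu et al. (2026), which avoid rings by averaging random two-point summaries of each cluster. The latter gives size $\tilde O(kq/\epsilon^2)$ when the distance functions have pseudodimension $q$, even under capacity constraints. All the constructions above start from an approximate clustering, which in graphs calls for an algorithm such as Thorup's. Ours has no reference clustering, and hence no rings, groups or per-cluster sampling distributions.

Several of our ideas are borrowed. Repeated halving by random signs on matched pairs is a classical discrepancy technique (Matoušek et al., 1993), which Phillips (2013) applied to kernel densities with a minimum-cost matching. Random transfers between nearest neighbors appear in survey sampling (Grafström et al., 2012). Iterating a size reduction to remove the dependence on $|X|$ was used for clustering by Braverman et al. (2021). We compute nearest neighbors by the method of Mehlhorn (1988).

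Lemma 3.4 is a form of the known clique-minor bound for balls (Chepoi et al., 2007; Bousquet and Thomassé, 2015; see also Karczmarz and Zheng, 2025). We prove it in full using Voronoi cells, which Browne and Chang (2026) also use to build minors from systems of balls.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph with positive edge lengths, $d$ is its shortest-path metric, and $t:=\mathrm{tw}(G)+1$. A *ball* is a set $B(z,r):=\{u\in V: d(z,u)\le r\}$. We write $\mathrm{supp}(w)$ for the set of points of positive weight, and $\mathrm{OPT}(w):=\min_C\mathrm{cost}(w,C)$.

**Definition 2.1** (Treewidth). A tree decomposition of $G$ is a tree whose nodes are subsets of $V$, called bags. The bags containing any given vertex must form a nonempty subtree, and each edge must have both ends in some bag. The treewidth $\mathrm{tw}(G)$ is the least possible size of a largest bag, minus one.

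**Fact 2.2** (No Large Clique Minor). *If $h$ disjoint, nonempty, connected vertex sets are pairwise joined by edges, then $h\le t$.*

Indeed, in an optimal decomposition, the bags meeting any one of these sets form a subtree. These subtrees intersect pairwise, so by the Helly property of subtrees, a single bag meets all $h$ sets.

**Two Classical Bounds.** A family $\mathcal F$ of subsets of $[M]$ *shatters* $J\subseteq[M]$ if every subset of $J$ equals $F\cap J$ for some $F\in\mathcal F$.

* (Sauer, 1972; Shelah, 1972) If $\mathcal F$ shatters no set of size greater than $t$, then $|\mathcal F|\le (M+1)^t$.
* (Hoeffding, 1963) If $\sigma_i$ are independent uniform signs and $\sum_i a_i^2\le S$, then $\Pr\big[|\sum_i\sigma_ia_i|>\lambda\big]\le 2e^{-\lambda^2/(2S)}$ for all $\lambda>0$.

## 3 Coresets for $k$-Median in Graph Metrics

**Theorem 3.1** (Coreset for Graph $k$-Median). *Let $X\subseteq V$, let $k\ge1$ be an integer, and let $0<\epsilon,\delta<1$. For a sufficiently large absolute constant $\gamma$, put*
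$$N:=\frac{\gamma}{\epsilon^2}\Big(kt\ln\frac{3kt}{\epsilon}+\ln\frac1\delta\Big).$$
*Algorithm 1 runs in time $O(|E|\log^2|V|)$ and returns nonnegative weights supported on at most $N$ points of $X$. With probability at least $1-\delta$, they form an $\epsilon$-coreset for $k$-Median on $X$.*

**Random Pairing.** The algorithm uses the following lemma, proved in Section 3.2.

**Lemma 3.2** (Pairing Lemma). *Suppose $n:=|\mathrm{supp}(w)|\ge4k$. In time $O(|E|\log|V|)$ one can find $m\ge n/8$ disjoint pairs $\{x_i,y_i\}\subseteq\mathrm{supp}(w)$ such that*
$$w(x_i)\le w(y_i)\qquad\text{and}\qquad w(x_i)\,d(x_i,y_i)\le \frac{16\,\mathrm{OPT}(w)}{n}.$$

> **Algorithm 1** (Random-Pairing)
>
> Start with $w=1$ on $X$ and $w=0$ elsewhere. While $|\mathrm{supp}(w)|>N$, perform the following *round*.
>
> 1. Find pairs $\{x_i,y_i\}$, $i\in[m]$, by Lemma 3.2.
> 2. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. If fewer than half are negative, negate them all.
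> 3. For each $i$, let $b_i:=\sigma_iw(x_i)$. Add $b_i$ to $w(x_i)$ and subtract $b_i$ from $w(y_i)$.
>
> Return $w$.

**Error of a Round.** The next lemma is proved in Section 3.1.

**Lemma 3.3** (One Round). *Suppose a round starts from weights $w$ with $n:=|\mathrm{supp}(w)|\ge4k$ and produces $w'$. With probability at least $1-\delta/n^2$, every center set $C$ satisfies*
$$\mathrm{cost}(w',C)\in(1\pm\eta(n))\,\mathrm{cost}(w,C),\qquad \eta(n):=17\sqrt{\frac{7kt\ln n+\ln(1/\delta)}{n}}.$$

**Putting It Together.** The theorem follows by adding up the errors of the rounds.

*Proof of Theorem 3.1.* Take $\gamma\ge4$, so that $N\ge4k$ and both lemmas apply in every round. Weights stay nonnegative because $w(x_i)\le w(y_i)$. No point enters the support, and $x_i$ leaves it whenever $\sigma_i=-1$. Thus each round removes at least $1/16$ of the support. There are $O(\log|V|)$ rounds, which gives the time and size bounds.

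Each support size occurs at most once. Applying Lemma 3.3 conditionally on the earlier rounds, the probability that its conclusion ever fails is at most $\sum_{n\ge4}\delta/n^2<\delta$. Suppose it never fails.

Number the rounds backwards as $i=0,1,\dots$, so that round $i$ starts with $n_i\ge(16/15)^iN$ points. The function $\eta$ decreases on $[3,\infty)$, and $\ln((16/15)^iN)\le(i+1)\ln N$. Hence
$$\sum_i\eta(n_i)\le\eta(N)\sum_{i\ge0}\sqrt{i+1}\,(15/16)^{i/2}=O(\eta(N)).$$
To estimate $\eta(N)$, write $N=\gamma\Lambda/\epsilon^2$. Then
$$kt\ln N=kt\ln\gamma+kt\ln\frac{kt}{\epsilon^2}+kt\ln\frac{\Lambda}{kt}\le(\ln\gamma+2+1)\Lambda,$$
so $\eta(N)\le17\epsilon\sqrt{(7\ln\gamma+22)/\gamma}$. For large $\gamma$ we therefore have $\sum_i\eta(n_i)\le\epsilon/2$. Over the whole run, each cost is multiplied by a factor between $1-\epsilon/2$ and $e^{\epsilon/2}\le1+\epsilon$. ∎

### 3.1 Bounding the Error of a Round

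Treewidth enters only through the following count, proved in Section 3.3.

**Lemma 3.4** (Complexity of Balls). *For any balls $B_1,\dots,B_M$, the set $\{i: B_i\cap C\ne\emptyset\}$ takes at most $(M+1)^{kt}$ values as $C$ ranges over all center sets.*

*Proof of Lemma 3.3.* Since $n>k$, we have $\mathrm{OPT}(w)>0$, and we rescale the lengths so that $\mathrm{OPT}(w)=1$. Put $L:=7kt\ln n+\ln(1/\delta)$. The round changes the cost of $C$ by
$$Z(C):=\sum_{i=1}^m\sigma_i\,w(x_i)\big(d(x_i,C)-d(y_i,C)\big).$$
Negating all the signs preserves every $|Z(C)|$, so we may treat the signs as independent and uniform. There are at most $n/2$ terms. By the triangle inequality and Lemma 3.2, each has magnitude at most $16/n$. Hoeffding's inequality with $S=128/n$ gives, for every fixed $C$ and $j\ge1$,
$$\Pr\Big[|Z(C)|>16j\sqrt{L/n}\Big]\le2e^{-j^2L}.\tag{1}$$

**Grouping the Center Sets.** Every center set has cost at least $1$. Define its *level* to be the integer $j:=\lfloor\mathrm{cost}(w,C)\rfloor\ge1$. For each level $j$, consider the $2n^3$ balls
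$$B\Big(x,\ \frac{a\,j}{n^2\,w(x)}\Big),\qquad x\in\mathrm{supp}(w),\quad a=1,\dots,2n^2.$$
Call two center sets of level $j$ *equivalent* if they meet the same balls in this list. By Lemma 3.4, each level has at most $(2n^3+1)^{kt}\le n^{4kt}$ equivalence classes.

At level $j$, each value $w(x)\,d(x,C)$ lies in $[0,2j]$, so the class of $C$ confines it to an interval of length $j/n^2$. The pairs are disjoint and $w(x_i)\le w(y_i)$, so equivalent sets $C,C'$ satisfy
$$|Z(C)-Z(C')|\le\sum_x w(x)\,|d(x,C)-d(x,C')|\le j/n.\tag{2}$$

**The Union Bound.** Before the signs are drawn, fix one representative of each class at each level. The probability that the event in (1) occurs for some representative, with $j$ its level, is at most
$$\sum_{j\ge1}2n^{4kt}e^{-j^2L}\le4n^{4kt}e^{-L}=4\delta\,n^{-3kt}\le\delta/n^2.$$
Otherwise, by (2), every center set $C$ of level $j$ satisfies
$$|Z(C)|\le16j\sqrt{L/n}+j/n\le j\,\eta(n)\le\eta(n)\,\mathrm{cost}(w,C).\qquad∎$$

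### 3.2 Proof of the Pairing Lemma

*Proof of Lemma 3.2.* Let $D:=\mathrm{supp}(w)$. For $x\in D$, let $p(x)$ be a point of $D\setminus\{x\}$ nearest to $x$, and put $\ell(x):=w(x)\,d(x,p(x))$. Call the $\lceil n/2\rceil$ points with the smallest values of $\ell$ *cheap*, breaking ties arbitrarily.

**Cheap Points.** Cluster $D$ according to an optimal center set $C^\star$, and in each nonempty cluster set aside one point closest to the center. Any other point $x$ of that cluster is within distance $2d(x,C^\star)$ of the point set aside. So the values $\ell(x)$ of the remaining points sum to at most $2\,\mathrm{OPT}(w)$, and at most $n/4$ of them exceed $8\,\mathrm{OPT}(w)/n$. At most $k\le n/4$ points were set aside. Hence every cheap point has $\ell(x)\le8\,\mathrm{OPT}(w)/n$.

**Forming the Pairs.** First pair up cheap points that have the same value of $p$, leaving at most one for each value. Then scan the leftover cheap points, and pair $x$ with $p(x)$ whenever both are still unpaired. For a resulting pair $\{x,y\}$, the quantity $\min\{w(x),w(y)\}\cdot d(x,y)$ is at most $\ell(x)+\ell(y)$ in the first case, and at most $\ell(x)$ in the second. Both bounds are at most $16\,\mathrm{OPT}(w)/n$. Name the lighter point of each pair $x_i$.

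Suppose $m$ pairs were formed. The map $p$ sends the unpaired cheap points injectively into the $2m$ paired points. Thus there are at most $4m$ cheap points in total, and $m\ge n/8$.

**Running Time.** Given $p$ and $\ell$, these steps take time $O(n\log n)$. To compute $p$ and $\ell$, run Dijkstra's algorithm once with source set $D$, obtaining for each vertex $u$ a nearest source $s(u)$. Each edge $uv$ with $s(u)\ne s(v)$ yields a walk between $s(u)$ and $s(v)$ of length $d(u,D)+\mathrm{length}(uv)+d(v,D)$. For each $x\in D$, take the shortest such walk with an end at $x$, and let $p(x)$ be its other end.

This is correct because a shortest path from $x$ to any $y\in D\setminus\{x\}$ contains an edge $uv$ with $s(u)=x\ne s(v)$. The walk of that edge has length at most $d(x,u)+\mathrm{length}(uv)+d(v,y)=d(x,y)$. ∎

### 3.3 Complexity of Balls

*Proof of Lemma 3.4.* Write $B_i=B(z_i,r_i)$, and let $I(c):=\{i:c\in B_i\}$ for $c\in V$. Each set to be counted is a union of $k$ sets $I(c)$, with repetitions allowed. By the Sauer–Shelah lemma, it suffices to show that any nonempty $J$ shattered by $\{I(c):c\in V\}$ has $|J|\le t$.

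For $i\in J$, put $f_i(u):=d(u,z_i)-r_i$, so that $B_i=\{u:f_i(u)\le0\}$. Partition $V$ into cells $V_i$, $i\in J$, by assigning each $u$ to the least index that minimizes $f_i(u)$.

Let $u$ lie on a shortest path from a vertex $c$ to $z_i$. Then $f_i(c)=d(c,u)+f_i(u)$, while $f_j(c)\le d(c,u)+f_j(u)$ for all $j\in J$. Subtracting gives
$$f_j(c)-f_i(c)\le f_j(u)-f_i(u).$$
This has two consequences.

* **(a)** If $c\in V_i$, then $u\in V_i$. Indeed, the left side is nonnegative for all $j$, and positive for $j<i$.
* **(b)** If $c\in B_i$ and $u\in V_j$, then $c\in B_j$. Indeed, the right side is nonpositive, so $f_j(c)\le f_i(c)\le0$.

Given $i,j\in J$, possibly equal, choose $c$ with $I(c)\cap J=\{i,j\}$. By (b), shortest paths from $c$ to $z_i$ and to $z_j$ stay inside $V_i\cup V_j$. The case $i=j$ shows that $z_i\in V_i$, and (a) then shows that $V_i$ is connected. The case $i\ne j$ gives a walk from $z_i\in V_i$ to $z_j\in V_j$ inside $V_i\cup V_j$, so an edge joins these two cells. Fact 2.2 now yields $|J|\le t$. ∎

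**Remark 3.1.** Treewidth was used only through Fact 2.2. Theorem 3.1 therefore also holds for $K_h$-minor-free graphs, with $t=h-1$ and the same proof.
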